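# Beyond the 1/k rate: asymptotics of stochastic gradient projection methods for nonsmooth strongly convex problems in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study methods that alternate a stochastic (sub)gradient step with a Polyak step on one randomly sampled convex constraint. The known general bounds on their mean squared error are of order $1/k$ even when variance reduction removes the gradient noise. We prove that, on each fixed strongly convex problem in $\mathbb R^n$ and with the usual decreasing stepsizes, the asymptotic coefficient of $1/k$ is bounded in terms of the gradient noise and the strong convexity constant alone. We assume linear growth of the subgradients, a fourth moment bound, and Lipschitz constraints that satisfy error bounds jointly and individually. No smoothness, active manifold or strict complementarity is needed. Hence the SAGA and L-SVRG variants, and the classical subgradient method, have squared error $o(1/k)$. An example in the plane shows that no faster rate holds in general. We also prove asymptotic normality for almost every linear perturbation of the objective at which a finite curvature condition holds.

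## I. Introduction

We consider the problem

$$f^*=\min_{x\in\mathcal Y\subseteq\mathbb R^n} f(x)\quad\text{subject to}\quad h_j(x)\le 0\quad\forall j=1:m, \tag{1}$$

where $f$ is $\mu$-strongly convex, $\mathcal Y$ is closed and convex, and the $h_j$ are convex. All functions may be nonsmooth. When $m$ is large, a common approach is to follow each gradient step by a feasibility step on one random constraint [3], [4], [5]. Recent variants use several constraints per iteration [6] or sample affine constraints adaptively [7].

For smooth finite sums, Singh and Necoara [1] combined this scheme with the gradient estimators of [2] and called the resulting family U-SGP. In their experiments, SAGA and L-SVRG clearly outperform SGD. Their Theorem 4.4 displays a $1/k$ term proportional to the residual variance of the estimator, which is zero for SAGA and L-SVRG. Its proof, however, yields an additional multiple of $\|\nabla f(x^*)\|^2/k$, so it does not separate the three methods.

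Such a term cannot be removed from worst-case bounds. The gradient and feasibility steps keep pushing against each other, and the order $1/k$ is optimal for nonsmooth problems when the dimension may grow with $k$ [8]. This leaves open whether the term is present on a fixed problem. The sharp asymptotic results that we know require more structure. Duchi and Ruan [9] treat smooth constraints. Davis, Drusvyatskiy and Jiang [10], the closest work, treat nonsmooth problems that have a smooth active manifold and satisfy regularity conditions along it.

*Contributions:* Under Assumptions 2.1–2.5 below, we obtain three results.

1. The iterates satisfy
$$\limsup_{k\to\infty}\frac{\mathbb E\|x_k-x^*\|^2}{\alpha_k}\le\frac{\sigma_*^2}{2\mu-\tau}.$$
Here $\alpha_k$ is the stepsize, $\tau=\lim(1/\alpha_{k+1}-1/\alpha_k)<2\mu$, and $\sigma_*^2$ is the limiting variance of the gradient noise on an explicit subspace. Neither $m$, nor the error bound constant, nor the size of the subgradients appears. With the stepsizes of [1], variance reduction therefore gives the rate $o(1/k)$. To our knowledge, this rate is new even for the deterministic subgradient method.
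2. For almost every linear perturbation of $f$ at which the problem has finite curvature, and for noise with a limiting covariance, the iterates are asymptotically normal. No active manifold is assumed.
3. The rate $o(1/k)$ cannot be replaced by any faster one. It also fails without the individual error bounds (Assumption 2.3), which are not assumed in [1].

We borrow the splitting of $\mathbb R^n$ into smooth and nonsmooth directions from [11], the use of occupation measures for subgradient oscillations from [12], and Minty's monotonicity argument [13].

*Content:* Section II gives the assumptions and the algorithm, and Section III its particular forms. Section IV proves the main bound, Section V asymptotic normality, and Section VI gives the counterexamples.

## II. Preliminaries

Let $\mathcal X\neq\emptyset$ be the feasible set of (1) and $x^*$ its solution. We write $\Pi_{\mathcal X}$ for the projection, $N_{\mathcal X}$ for the normal cone, $(t)_+=\max(0,t)$, and $\|\xi\|_q=(\mathbb E\|\xi\|^q)^{1/q}$. The letter $C$ denotes a finite constant that may depend on the problem and the algorithm, but not on $k$.

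### A. Assumptions

**Assumption 2.1:** The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $\mu>0$, and $\|s\|\le C(1+\|x\|)$ for all $x\in\mathcal Y$ and $s\in\partial f(x)$.

**Assumption 2.2:** The subgradients of the $h_j$ have norm at most $B_h$, and $\operatorname{dist}(x,\mathcal X)\le c\max_j(h_j(x))_+$ for all $x\in\mathcal Y$.

Both follow from the assumptions of [1]. The next one is an addition.

**Assumption 2.3:** For every bounded set there is $b>0$ such that $\|d\|\ge b$ whenever $x$ is in that set, $h_j(x)>0$ and $d\in\partial h_j(x)$.

This is a local error bound for each constraint separately. It holds for $h_j$ if $h_j$ is negative somewhere, is polyhedral, or is a distance function.

Let $\mathcal F_k$ be the history before iteration $k$, and $\nu_k$ the gradient estimate used in that iteration.

**Assumption 2.4:** $\mathbb E[\nu_k|\mathcal F_k]\in\partial f(x_k)$ and $\|\nu_k\|_4\le C(1+\max_{t\le k}\|x_t\|_4)$.

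**Assumption 2.5:** The stepsizes $\alpha_k>0$ are deterministic, $\alpha_k\to0$, and $1/\alpha_{k+1}-1/\alpha_k\to\tau\in[0,2\mu)$.

This covers $\alpha_k=a/(k+1)$ with $a>1/(2\mu)$, and $\alpha_k=a/(k+1)^\gamma$ with $0<\gamma<1$. The switching rule of [1] eventually equals $2/(\mu(k+1))$, so it has $\tau=\mu/2$.

### B. The algorithm

**Algorithm 1 (U-SGP [1]).** Choose $x_0\in\mathcal Y$ and $\beta\in(0,2)$. For $k\ge0$:

1. Set $v_k=x_k-\alpha_k\nu_k$.
2. Draw $j_k\in\{1,\dots,m\}$ uniformly and independently of $\mathcal F_k$, and take $d_k\in\partial h_{j_k}(v_k)$.
3. Set $z_k=v_k-\beta\,(h_{j_k}(v_k))_+\,d_k/\|d_k\|^2$, with $0/0=0$.
4. Set $x_{k+1}=\Pi_{\mathcal Y}(z_k)$.

Put $e_k=x_k-x^*$, $g_k^0=\mathbb E[\nu_k|\mathcal F_k]$ and $\zeta_k=\nu_k-g_k^0$. Then

$$e_{k+1}=e_k-\alpha_k(g_k+\zeta_k),\qquad g_k=g_k^0+g_k^1+g_k^2, \tag{2}$$

where

$$g_k^1=\lambda_kd_k,\qquad \lambda_k=\frac{\beta(h_{j_k}(v_k))_+}{\alpha_k\|d_k\|^2},\qquad g_k^2=\frac{z_k-x_{k+1}}{\alpha_k}\in N_{\mathcal Y}(x_{k+1}).$$

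For $y\in\mathcal X$ we have $h_{j_k}(v_k)\le\langle d_k,v_k-y\rangle$, and therefore

$$\|x_{k+1}-y\|^2\le\|z_k-y\|^2\le\|v_k-y\|^2-\frac{\beta(2-\beta)}{B_h^2}(h_{j_k}(v_k))_+^2. \tag{3}$$

It also follows that $\alpha_k\|g_k^1\|\le2\operatorname{dist}(v_k,\mathcal X)$ and $\alpha_k\|g_k^2\|\le\operatorname{dist}(v_k,\mathcal X)$. Hence

$$\|g_k^0\|+\|g_k^1\|+\|g_k^2\|+\|\zeta_k\|\le CM_k,\qquad M_k:=1+\|e_k\|+\|\nu_k\|+\frac{\operatorname{dist}(x_k,\mathcal X)}{\alpha_k}. \tag{4}$$

### C. The kink space

For $x\in\mathcal X$ let $\mathcal D(x)=\partial f(x)+N_{\mathcal X}(x)$. The closed convex set $\mathcal D=\mathcal D(x^*)$ contains $0$. Let $\mathcal K=\{ts:t\ge0,\ s\in\mathcal D\}$, without taking the closure, and define the subspace

$$V=\mathcal K\cap(-\mathcal K).$$

We call $V$ the *kink space*. Let $Q$ be the orthogonal projection onto $V$ and $P=I-Q$. For smooth data with $\mathcal Y=\mathbb R^n$ and independent active gradients, $V$ is spanned by the gradients of the constraints with positive multipliers.

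**Lemma 2.6:**

(i) For some $\varrho>0$, $\mathcal D$ contains $\{s\in V:\|s\|\le\varrho\}$.

(ii) If $s^0\in\partial f(x^*)$, $s^1,s^2\in N_{\mathcal X}(x^*)$ and $s^0+s^1+s^2\in V$, then $s^0,s^1,s^2\in V$.

(iii) An integrable random vector with values in $\mathcal D$ and mean zero lies in $V$ almost surely.

*Proof:* (i) The convex set $\mathcal D$ contains a positive and a negative multiple of each vector of a basis of $V$.

(ii) If $a,a'\in\mathcal K$ and $a+a'\in V$, then $-a=a'-(a+a')\in\mathcal K$, so $a,a'\in V$. Taking $a=s^0+s^2$ and $a'=s^0+2s^1+s^2$ gives $s^1\in V$. Likewise $s^2\in V$, and then $s^0\in V$.

(iii) The mean lies in the relative interior of the convex hull of the support. So for each $s$ in the support, $-ts\in\mathcal D$ for small $t>0$. ■

Since $0\in\mathcal D$, part (ii) shows that $\partial f(x^*)\cap V\ne\emptyset$.

## III. Particular forms of the algorithm

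### A. SGD and variance reduced estimators

Let $f=\frac1N\sum_{i=1}^Nf_i$ with convex $L$-smooth $f_i$. The SGD, SAGA [14] and L-SVRG [15] estimators are unbiased. Their norms are at most $C(1+\|x_k\|+\sum_\phi\|\phi\|)$, where $\phi$ runs over at most $N$ stored points. The event that a given stored point was last refreshed at time $t$ is independent of $x_t$. Thus $\|\phi\|_4\le\max_{t\le k}\|x_t\|_4$, and Assumption 2.4 holds.

The unified assumption of [1], [2] implies, for an auxiliary sequence $\sigma_k^2$ and some $\rho\in(0,1]$,

$$\begin{aligned}\mathbb E\|\zeta_k\|^2&\le C\,\mathbb E\|e_k\|^2+B\,\mathbb E\sigma_k^2+D_1,\\ \mathbb E\sigma_{k+1}^2&\le(1-\rho)\mathbb E\sigma_k^2+C\,\mathbb E\|e_k\|^2+D_2.\end{aligned} \tag{5}$$

For SAGA and L-SVRG, (5) holds with $D_1=D_2=0$ [2, Lemmas A.6 and A.11].

### B. Subgradient methods

With $m=1$ and $h_1\equiv-1$, Algorithm 1 is the projected stochastic subgradient method, and Assumptions 2.2 and 2.3 hold trivially. With exact subgradients, $\zeta_k=0$ and Assumption 2.4 follows from Assumption 2.1.

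## IV. Unified convergence analysis

Assumptions 2.1–2.5 hold throughout Sections IV and V. We will show that $g_k$ oscillates essentially inside $V$, and that $Qe_k$ is on average of order $\alpha_k$. Monotonicity then prevents these oscillations from moving $Pe_k$ on the scale $\sqrt{\alpha_k}$.

Define the windows $I_K=\{K,\dots,K+\lceil1/\alpha_K\rceil-1\}$. By Assumption 2.5, for large $K$ the ratios $\alpha_k/\alpha_K$, $k\in I_K$, lie between two positive constants. So do the sums $\sum_{k\in I_K}\alpha_k$. For a nonnegative sequence put

$$\operatorname{Av}(q_k)=\limsup_{K\to\infty}\sum_{k\in I_K}\alpha_kq_k.$$

By the Cauchy–Schwarz inequality, $\operatorname{Av}(q_kq_k')=0$ if $\operatorname{Av}(q_k^2)=0$ and $\operatorname{Av}(q_k'^2)<\infty$.

**Lemma 4.1:** Let $a_k,q_k,S\ge0$, $\ell>0$, $\gamma>\ell\tau$ and $\operatorname{Av}(q_k)=0$. If $a_{k+1}\le(1-\gamma\alpha_k)a_k+\alpha_k^{1+\ell}(S+q_k)$ for large $k$, then $\limsup a_k/\alpha_k^\ell\le S/(\gamma-\ell\tau)$.

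*Proof:* We have $(\alpha_k/\alpha_{k+1})^\ell=1+(\ell\tau+o(1))\alpha_k$. Fix $0<\gamma'<\gamma-\ell\tau$ and $S'>S$. Then $b_k=(a_k/\alpha_k^\ell-S'/\gamma')_+$ satisfies $b_{k+1}\le(1-\gamma'\alpha_k)b_k+2\alpha_kq_k$ for large $k$. Across a window, $b_k$ contracts by a fixed factor up to an error $o(1)$. Within a window it grows by at most $o(1)$. Hence $b_k\to0$. ■

The next lemma is the usual rate, in fourth moments.

**Lemma 4.2:** $\|M_k\|_4\le C$ and $\|e_k\|_4^2\le C\alpha_k$.

*Proof:* Let $\delta_k=\operatorname{dist}(x_k,\mathcal X)$. By (3), $\delta_{k+1}\le\delta_k+\alpha_k\|\nu_k\|$. Suppose that $j_k$ maximizes $h_j(x_k)$, which has conditional probability at least $1/m$. If $\alpha_k\|\nu_k\|<\delta_k/(2cB_h)$, then $h_{j_k}(v_k)\ge\delta_k/(2c)$. In that case (3) gives, for a constant $\theta\in(0,1)$,

$$\delta_{k+1}^2\le(\delta_k+\alpha_k\|\nu_k\|)^2-(1-\theta^2)\delta_k^2\le(\theta\delta_k+\alpha_k\|\nu_k\|/\theta)^2.$$

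Otherwise $\delta_{k+1}\le C\alpha_k\|\nu_k\|$. Therefore $\|\delta_{k+1}\|_4\le\vartheta\|\delta_k\|_4+C\alpha_k\|\nu_k\|_4$ with $\vartheta<1$. Put $R_k=1+\max_{t\le k}\|e_t\|_4^2$, which is finite by induction. As $\alpha_k/\alpha_{k+1}\to1$, we obtain $\|M_k\|_4^2\le CR_k$.

Choose $s^*\in\partial f(x^*)$ with $-s^*\in N_{\mathcal X}(x^*)$. Then

$$\langle g_k^0,e_k\rangle\ge\mu\|e_k\|^2+\langle s^*,e_k\rangle\ge\mu\|e_k\|^2-C\alpha_kM_k.$$

Expanding $\|e_{k+1}\|^4\le\|e_k-\alpha_k\nu_k\|^4$ gives

$$\mathbb E\|e_{k+1}\|^4\le(1-4\mu\alpha_k)\mathbb E\|e_k\|^4+C\alpha_k^2\,\mathbb E[\|e_k\|^2M_k^2]+C\alpha_k^4\,\mathbb EM_k^4.$$

For large $k$ this implies $\|e_{k+1}\|_4^2\le(1-2\mu\alpha_k)\|e_k\|_4^2+C\alpha_k^2R_k$. Once $C\alpha_k\le\mu$, we get $R_{k+1}\le\max(R_k,2)$. So $R_k$ is bounded, and Lemma 4.1 finishes the proof. ■

The component of the error in $V$ is much smaller. Put $W_k=\|Qe_k\|/\alpha_k$.

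**Lemma 4.3:** $\operatorname{Av}(\mathbb EW_k^2)<\infty$ and $\mathbb E\|Qe_k\|^2\le C\alpha_k^{4/3}$.

*Proof:* Let $\Delta_k=f(\Pi_{\mathcal X}(x_k))-f^*$ and $\mathcal X_t=\{y\in\mathcal X:f(y)\le f^*+t\}$. We use the Lyapunov function

$$\Phi_k=\int_0^{\Delta_k}\operatorname{dist}^2(x_k,\mathcal X_t)\,dt.$$

For $t\le\Delta_k$ let $y_t=\Pi_{\mathcal X_t}(x_k)$. By (3),

$$\operatorname{dist}^2(x_{k+1},\mathcal X_t)\le\operatorname{dist}^2(x_k,\mathcal X_t)-2\alpha_k\langle\nu_k,x_k-y_t\rangle+\alpha_k^2M_k^2.$$

By convexity and Assumption 2.1,

$$\langle g_k^0,x_k-y_t\rangle\ge f(x_k)-f^*-t\ge\Delta_k-t-C\alpha_kM_k^2.$$

For $t\ge\Delta_k$ the set $\mathcal X_t$ contains $\Pi_{\mathcal X}(x_k)$, so $\operatorname{dist}^2(x_{k+1},\mathcal X_t)\le\alpha_k^2M_k^2$. Moreover, $\Delta_{k+1}-\Delta_k\le C\alpha_kM_k^2$ by (4) and Assumption 2.1. We integrate over $t$ and use that $\Delta_k$ and $y_t$ are $\mathcal F_k$-measurable:

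$$\begin{aligned}\mathbb E\Phi_{k+1}&\le\mathbb E\Phi_k-\alpha_k\mathbb E\Delta_k^2+C\alpha_k^2\,\mathbb E[M_k^2\Delta_k]+C\alpha_k^3\,\mathbb EM_k^4\\&\le\mathbb E\Phi_k-\tfrac12\alpha_k\mathbb E\Delta_k^2+C\alpha_k^3.\end{aligned} \tag{6}$$

Since $\Phi_k\le\Delta_k\|e_k\|^2$, Lemma 4.2 gives $4\mu\,\mathbb E\Phi_k\le\frac12\mathbb E\Delta_k^2+C\alpha_k^2$. Hence $\mathbb E\Phi_{k+1}\le(1-4\mu\alpha_k)\mathbb E\Phi_k+C\alpha_k^3$, and $\mathbb E\Phi_k\le C\alpha_k^2$ by Lemma 4.1. Summing (6) over a window now shows that $\operatorname{Av}(\mathbb E\Delta_k^2/\alpha_k^2)<\infty$.

For $y\in\mathcal X$ and $s\in\mathcal D$ we have $f(y)-f^*\ge\langle s,y-x^*\rangle$. Lemma 2.6(i) therefore gives $\|Qe_k\|\le\Delta_k/\varrho+\alpha_kM_k$, which proves the first claim.

In particular, $\sum_{k\in I_K}\mathbb E\|Qe_k\|^2\le C\alpha_K$. So one of the first $\lceil\alpha_K^{-1/3}\rceil$ indices of $I_K$ has $\|Qe_k\|_2\le C\alpha_K^{2/3}$. Each step changes $\|Qe_k\|_2$ by at most $C\alpha_K$, so $\|Qe_K\|_2\le C\alpha_K^{2/3}$. ■

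We next locate the oscillations. For $y\in\mathcal X$ define the compact convex sets

$$\mathcal S_j(y)=\begin{cases}\operatorname{conv}(\{0\}\cup\partial h_j(y)),&h_j(y)=0,\\\{0\},&h_j(y)<0.\end{cases}$$

They are contained in $N_{\mathcal X}(y)$. Put

$$\varepsilon_k=\operatorname{dist}(g_k^0,\partial f(x^*)\cap V)+\lambda_k\operatorname{dist}(d_k,\mathcal S_{j_k}(x^*)\cap V)+\operatorname{dist}(g_k^2,N_{\mathcal Y}(x^*)\cap V).$$

Then $\|Pg_k\|\le\varepsilon_k\le CM_k$.

**Lemma 4.4:** $\operatorname{Av}(\mathbb E\varepsilon_k^2)=0$.

*Proof:* Take any sequence of windows $I_K$ with $K\to\infty$. In each, draw an index $k$ with probability proportional to $\alpha_k$, independently of the run. The points $x_k,v_k,x_{k+1}$ tend to $x^*$ in probability. The tuples $(g_k^0,j_k,\lambda_k,d_k,g_k^2)$ are tight by (4), Lemma 4.2 and Assumption 2.3. Along a subsequence they converge in law to some $(g^0,j,\lambda,d,g^2)$.

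Subdifferentials have closed graphs, and $\lambda_kh_{j_k}(v_k)\ge0$. Hence, almost surely,

$$g^0\in\partial f(x^*),\quad d\in\partial h_j(x^*),\quad\lambda h_j(x^*)=0,\quad g^2\in N_{\mathcal Y}(x^*).$$

Thus $g=g^0+\lambda d+g^2\in\mathcal D$. Let $K'$ be the first index after $I_K$. By (2),

$$\sum_{k\in I_K}\alpha_k\mathbb Eg_k=\mathbb Ee_K-\mathbb Ee_{K'}\to0.$$

Fourth moments are bounded, so $\mathbb Eg=0$. Lemma 2.6(iii) and (ii) give $g^0,\lambda d,g^2\in V$ almost surely.

Now $\varepsilon_k$ is a continuous function of the tuple, and this function vanishes at the limit. Since $\varepsilon_k$ is bounded in $L^4$, its second moment tends to zero along the subsequence. The sequence of windows was arbitrary, so the claim follows. ■

**Lemma 4.5:** Let $y\in\mathcal X$, $s^0\in\partial f(y)$, $s^1\in\lambda_k\mathcal S_{j_k}(y)$ and $s^2\in N_{\mathcal Y}(y)$. Put $s=s^0+s^1+s^2\in\mathcal D(y)$ and $\eta=\sum_i\|g_k^i-s^i\|$. Then

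$$\langle g_k-s,x_k-y\rangle\ge\mu\|x_k-y\|^2-C\eta\,\alpha_kM_k. \tag{7}$$

*Proof:* Monotonicity gives $\langle g_k^0-s^0,x_k-y\rangle\ge\mu\|x_k-y\|^2$ and $\langle g_k^2-s^2,x_{k+1}-y\rangle\ge0$. If $\lambda_k>0$, then $\langle d_k-a,v_k-y\rangle\ge0$ both for $a=0$ and for $a\in\partial h_{j_k}(y)$. Hence $\langle g_k^1-s^1,v_k-y\rangle\ge0$ in all cases. Add the three inequalities, and note that $v_k$ and $x_{k+1}$ are within $C\alpha_kM_k$ of $x_k$. ■

We can now prove the main result.

**Theorem 4.6:** Let Assumptions 2.1–2.5 hold, and let $\sigma_*^2=\limsup_k\mathbb E\|P\zeta_k\|^2$. Then

$$\limsup_{k\to\infty}\frac{\mathbb E\|x_k-x^*\|^2}{\alpha_k}\le\frac{\sigma_*^2}{2\mu-\tau}. \tag{8}$$

*Proof:* Apply Lemma 4.5 with $y=x^*$, taking for $s^i$ the nearest points in the definition of $\varepsilon_k$. Then $\eta=\varepsilon_k$ and $s\in V$, so

$$\langle g_k,Pe_k\rangle=\langle g_k-s,e_k\rangle-\langle g_k-s,Qe_k\rangle\ge\mu\|Pe_k\|^2-C\alpha_k\varepsilon_k(M_k+W_k).$$

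Apply $P$ to (2), square and take expectations. Using $\mathbb E[\zeta_k|\mathcal F_k]=0$ and $\|Pg_k\|\le\varepsilon_k$, we get

$$\mathbb E\|Pe_{k+1}\|^2\le(1-2\mu\alpha_k)\mathbb E\|Pe_k\|^2+\alpha_k^2\Big(\mathbb E\|P\zeta_k\|^2+C\|\varepsilon_k\|_2(1+\|W_k\|_2)\Big).$$

By Lemmas 4.3 and 4.4, $\operatorname{Av}(\|\varepsilon_k\|_2(1+\|W_k\|_2))=0$. Lemma 4.1 gives (8) for $Pe_k$. Finally, $\mathbb E\|Qe_k\|^2=o(\alpha_k)$ by Lemma 4.3. ■

Equality holds in (8) for $f(x)=\frac\mu2\|x\|^2$ with no constraints and i.i.d. noise.

**Corollary 4.7:** Let Assumptions 2.1–2.4 hold and $\alpha_k=2/(\mu(k+1))$ for large $k$. Let $\hat x_k$ be the average of the iterates $x_t$, $t\le k$, with weights $(t+1)^2$ from some fixed index on, as in [1]. Then

$$\limsup k\,\mathbb E\|x_k-x^*\|^2\le\frac{4\sigma_*^2}{3\mu^2},\qquad\limsup k\,\mathbb E\|\hat x_k-x^*\|^2\le\frac{2\sigma_*^2}{\mu^2}.$$

Under (5), $\sigma_*^2\le D_1+BD_2/\rho$. Both errors are $o(1/k)$ for SAGA, for L-SVRG, and for exact subgradients.

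*Proof:* The first bound is (8) with $\tau=\mu/2$. The second follows from it by convexity of $\|\cdot\|^2$. Since $\mathbb E\|e_k\|^2\to0$, (5) gives $\limsup\mathbb E\sigma_k^2\le D_2/\rho$, and hence the bound on $\sigma_*^2$. ■

## V. Asymptotic normality

For $p\in\mathbb R^n$, let $x(p)$ solve (1) with objective $f(x)-\langle p,x\rangle$. Let $V(p)$, $P(p)$ and $\varrho(p)$ be the objects of Section II-C for this problem, with $\varrho(p)$ the largest admissible radius in $(0,1]$. The map $x(\cdot)$ is $1/\mu$-Lipschitz and is the gradient of a convex function. Where it is differentiable, its Jacobian $J(p)$ is symmetric with $0\preceq J(p)\preceq I/\mu$.

The map $x(\cdot)$ is constant on $\mathcal D(x(p))$, so $V(p)\subseteq\ker J(p)$. We say that $p$ has *finite curvature* if $J(p)$ exists and $\ker J(p)=V(p)$. This means that the solution moves at first order under every perturbation outside the kink space.

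For semialgebraic data, almost every $p$ has finite curvature. Indeed, $x(\cdot)$ is then $C^1$ with locally constant rank on an open set of full measure. Its fibers are the sets $\mathcal D(x)$, so the constant rank theorem applies. The results below do not require semialgebraic data.

Monotonicity of $\mathcal D(\cdot)$ gives $\langle p'-s,x(p')-x(p)\rangle\ge0$ for all $s\in\mathcal D(x(p))$. By Lemma 2.6(i), for all $p,p'$,

$$\varrho(p)\,\|(I-P(p))(x(p')-x(p))\|\le\|p'-p\|^2/\mu. \tag{9}$$

Besides Rademacher's theorem, we use three published facts.

- For almost every $p$, the point $p$ is in the relative interior of $\mathcal D(x(p))$ [16].
- A measurable map from $\mathbb R^n$ to a separable metric space is approximately continuous almost everywhere [17, 2.9.13].
- A measurable map $F$ with $\operatorname{ap\,lim\,sup}_{p'\to p}\|F(p')-F(p)\|/\|p'-p\|<\infty$ on a measurable set is approximately differentiable almost everywhere on that set [17, 3.1.8].

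Here "approximately" means along a set that has Lebesgue density one at the point.

**Lemma 5.1:** There is a Lebesgue null set $\mathcal N$, depending only on $f$, $\mathcal Y$ and the $h_j$, with the following property. If $p_0\notin\mathcal N$ has finite curvature, then there is a set $G$ of density one at $p_0$ such that, for $p\in G$ and $p\to p_0$:

(a) $\mathcal D(x(p))-p\subseteq V(p)$;

(b) the sets $\partial f(x(p))$, $\mathcal S_j(x(p))$ and $\{s\in N_{\mathcal Y}(x(p)):\|s\|\le1\}$ converge in Hausdorff distance to their values at $p_0$;

(c) $P(p)=P(p_0)+P'[p-p_0]+o(\|p-p_0\|)$ for a linear matrix-valued map $P'$.

*Proof:* Property (a) holds almost everywhere by the first fact. The sets in (b) are compact and upper semicontinuous in $p$, and so is the intersection of $\mathcal D(x(p))-p$ with the unit ball. These maps are therefore Borel, as are $P(p)$ and $\varrho(p)$, which are Borel functions of the last set. By the second fact, almost every $p_0$ has a set $G$ of density one on which (a) and (b) hold, $P(p)\to P(p_0)$ and $\varrho(p)\to\varrho(p_0)$.

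Let such a $p_0$ have finite curvature. For $p\in G\setminus\{p_0\}$ put $r=\|p-p_0\|$. Let $(w_l)$ be an orthonormal basis of $V(p_0)^\perp=\operatorname{range}J(p_0)$, and set

$$c_l=\frac{x(p+rJ(p_0)^\dagger w_l)-x(p)}r=w_l+o(1),$$

where $\dagger$ denotes the pseudoinverse. Inequality (9), used at $p$ and at $p_0$, gives $\|(I-P(p))c_l\|\le Cr$ and $\|(I-P(p_0))c_l\|\le Cr$. So the vectors $P(p_0)c_l$ form a nearly orthonormal basis of $V(p_0)^\perp$ on which $I-P(p)$ is $O(r)$. For small $r$ the two projections have equal rank, and hence

$$\|P(p)-P(p_0)\|=\|(I-P(p))P(p_0)\|\le Cr.$$

The third fact gives (c), after removing another null set and shrinking $G$. ■

Fix such a $p_0$ and absorb it into $f$, so that $p_0=0$. Put $J=J(0)$ and $H=J^\dagger$. Then $JH=P$ and $H\succeq\mu P$. Differentiating $P(p)^2=P(p)$ along $G$ shows that $P'[p]=PP'[p]Q+QP'[p]P$. Define

$$\Theta[e]=PP'[He]Q,\qquad T_k=Pg_k+\Theta[e_k]g_k-He_k\in V^\perp.$$

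The term $\Theta$ accounts for the rotation of the kink space. The next lemma says that, after this correction, the drift is linear.

**Lemma 5.2:** $\operatorname{Av}(\mathbb E\|T_k\|/\sqrt{\alpha_k})=0$.

*Proof:* Fix $\delta\in(0,1/2]$. Below, $C$ and $O(\cdot)$ do not depend on $\delta$. By Lemma 5.1 and the density of $G$, there is $r_0\in(0,\delta^2]$ with the following property. If $0<r\le r_0$ and $\|\bar p\|\le2\|H\|r$, then some $p\in G$ satisfies

$$\|p-\bar p\|\le\delta^2r,\quad\|x(p)-x^*-J\bar p\|\le\delta^2r,\quad\|P(p)-P-P'[\bar p]\|\le\delta^2r,$$

and the Hausdorff distances in (b) are at most $\delta^2$.

We drop the index $k$ and put $r=\max(\|e\|,\sqrt\alpha)$. Suppose that $r\le r_0$, $\|v-x^*\|\le1$ and $T\ne0$. Choose $p$ as above for $\bar p=H(e+\delta rT/\|T\|)$, and let $y=x_k-x(p)$. Then $y$ is within $\delta^2r$ of $Qe-\delta rT/\|T\|$, so

$$\langle T,y\rangle\le-\tfrac12\delta r\|T\|,\qquad\|y\|\le\|Qe\|+2\delta r. \tag{10}$$

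Since $\|QP'[He]Pg\|\le Cr\varepsilon$, we also have

$$P(p)(g-p)=T+O\big(r(\delta M+\varepsilon)\big). \tag{11}$$

By (9), $\|Q(x(p)-x^*)\|\le Cr^2$. Together with $\|P(p)-P\|\le Cr$, this gives

$$\|(I-P(p))y\|\le\|Qe\|+Cr^2. \tag{12}$$

Assumption 2.3 gives $\lambda\le CM$. So, by (b), the nearest points defining $\varepsilon$ can be moved into the corresponding sets at $x(p)$ by a total distance of at most $C\delta^2M$. Lemma 4.5 then applies at $x(p)$ with $\eta\le\bar\eta:=\varepsilon+C\delta^2M$. By (a), the resulting $s$ satisfies $P(p)s=P(p)p$. Hence (7) and (12) give

$$\langle P(p)(g-p),y\rangle=\langle g-s,y\rangle-\langle g-s,(I-P(p))y\rangle\ge-C\bar\eta\,(\alpha M+\|Qe\|+r^2).$$

As $r\le\delta^2$, the error in (11) times $\|y\|$ is at most $C\bar\eta(\|Qe\|+r^2)$. With (10), we obtain $\delta r\|T\|\le C\bar\eta(\alpha M+\alpha W+r^2)$. Since $\alpha/r\le\sqrt\alpha$,

$$\frac{\|T\|}{\sqrt\alpha}\le C\Big(\frac\varepsilon\delta+\delta M\Big)\Big(M+W+\frac r{\sqrt\alpha}\Big).$$

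By Lemma 4.2, the event that $r>r_0$ or $\|v-x^*\|>1$ has probability at most $C\alpha^2/r_0^4$ for large $k$. We always have $\|T\|\le CM^2$, so this event contributes $o(\sqrt\alpha)$ to $\mathbb E\|T\|$. Thus

$$\mathbb E\|T_k\|/\sqrt{\alpha_k}\le C(\|\varepsilon_k\|_2/\delta+\delta)(1+\|W_k\|_2)+o(1).$$

By Lemmas 4.3 and 4.4, $\operatorname{Av}$ of the right side is at most $C\delta$. Let $\delta\to0$. ■

**Theorem 5.3:** Let $p_0\notin\mathcal N$ have finite curvature. Run Algorithm 1 on the objective $f-\langle p_0,\cdot\rangle$ under Assumptions 2.1–2.5, and write $x^*=x(p_0)$. Define

$$\tilde e_0=0,\qquad\tilde e_{k+1}=(I-\alpha_kH)\tilde e_k-\alpha_kP\zeta_k.$$

Then $\mathbb E\|x_k-x^*-\tilde e_k\|=o(\sqrt{\alpha_k})$. If also $\mathbb E[P\zeta_k\zeta_k^\top P|\mathcal F_k]$ converges in probability to a deterministic matrix $\Sigma$, then $(x_k-x^*)/\sqrt{\alpha_k}$ converges in law to a centered Gaussian vector in $V^\perp$. Its covariance $\Gamma$ solves

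$$H\Gamma+\Gamma H-\tau\Gamma=\Sigma. \tag{13}$$

*Proof:* Let $\xi_k=Pe_k+\Theta[e_k]e_k\in V^\perp$. By Lemmas 4.2 and 4.3, $\mathbb E\|e_k-\xi_k\|=o(\sqrt{\alpha_k})$. From (2),

$$\xi_{k+1}=(I-\alpha_kH)\xi_k-\alpha_kP\zeta_k-\alpha_k\Theta[e_k]\zeta_k+\alpha_kU_k,$$

where

$$U_k=-T_k+H\Theta[e_k]e_k+\Theta[e_{k+1}-e_k]\,Qe_{k+1}/\alpha_k.$$

We have $\|U_k\|\le\|T_k\|+C\|e_k\|^2+C\alpha_kM_k(M_k+W_k)$. Hence $\operatorname{Av}(\mathbb E\|U_k\|/\sqrt{\alpha_k})=0$.

By linearity, split $\xi_k-\tilde e_k$ into two parts. The first starts at zero and is driven by the martingale differences $\Theta[e_k]\zeta_k$. For large $k$, its second moment satisfies $a_{k+1}\le(1-\mu\alpha_k)^2a_k+C\alpha_k^3$. The second part carries the initial value and $U_k$. Its first moment satisfies $a'_{k+1}\le(1-\mu\alpha_k)a'_k+\alpha_k\mathbb E\|U_k\|$. Lemma 4.1 gives $a_k=o(\alpha_k)$ and $a'_k=o(\sqrt{\alpha_k})$, which proves the first claim.

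Next, $\tilde e_k/\sqrt{\alpha_k}=\sum_{t<k}A_{k,t}P\zeta_t$ for deterministic matrices $A_{k,t}$ on $V^\perp$. Since $2\mu>\tau$, we have $\max_t\|A_{k,t}\|\to0$ and $\sum_t\|A_{k,t}\|^2\le C$. Work in an eigenbasis of $H$ on $V^\perp$, with eigenvalues $H_i$. The entries of $\Gamma_k=\sum_tA_{k,t}\Sigma A_{k,t}^\top$ satisfy

$$\Gamma_{k+1}^{il}=\big(1-(H_i+H_l-\tau+o(1))\alpha_k\big)\Gamma_k^{il}+\alpha_k(\Sigma^{il}+o(1)),$$

so $\Gamma_k\to\Gamma$. The bounded fourth moments give the Lindeberg condition and the convergence of the conditional covariances in $L^1$. The martingale central limit theorem [18] completes the proof. ■

Two consequences hold in the setting of Theorem 5.3. First, for SGD on a smooth finite sum, $\Sigma$ is the covariance of $P\nabla f_i(x^*)$ over a uniform index $i$. If $\Sigma\ne0$, then with the stepsizes of [1] SGD has mean squared error of exact order $1/k$. SAGA and L-SVRG have error $o(1/k)$ on the same problem.

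Second, take $\alpha_k=a/(k+1)$, and let a bar denote the plain average over $t<k$. Summing

$$(t+1)\tilde e_{t+1}-t\tilde e_t=\tilde e_t-a(H\tilde e_t+P\zeta_t)$$

and applying $J$ gives $\bar{\tilde e}_k+J\bar\zeta_k=J(\bar{\tilde e}_k-\tilde e_k)/a$. By Lemma 4.1, $\limsup k\,\mathbb E\|\tilde e_k\|^2\le a^2\sigma_*^2/(2a\mu-1)$. Therefore

$$\limsup_{k\to\infty}\sqrt k\;\mathbb E\|\bar x_k-x^*+J\bar\zeta_k\|\le\frac{3\sigma_*}{\mu\sqrt{2a\mu-1}}.$$

As $a$ grows, the averaged error approaches $-J\bar\zeta_k$. Its limiting covariance $J\Sigma J$ is the optimal one in the settings of [9], [10].

## VI. Limits of the analysis

Both examples below have $x=(u,w)\in\mathbb R^2=\mathcal Y$ and $f(x)=\frac12u^2+\frac12(w-1)^2$. They use exact gradients, $\beta=1$, a starting point with $u_0,w_0\ge0$, and any stepsizes $\alpha_k\le1$ that satisfy Assumption 2.5. For $0<a\le1$ put $l_a(x)=w-\sqrt a\,u-a$.

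**Proposition 6.1:** For every positive sequence $\omega_k\to0$ there is a single constraint satisfying Assumptions 2.2 and 2.3 such that $\|x_k-x^*\|^2\ge\omega_k\alpha_k$ for infinitely many $k$.

*Proof:* Let $h=w+\sum_{s\ge1}2^{-s}(l_{a_s})_+$, where $a_s=\frac13\min_{k\in I_{K_s}}\alpha_k$ and $K_s$ is chosen below. Every subgradient $d=(d_u,d_w)$ has $d_u\le0$, $d_w\ge1$ and $\|d\|^2\le5$, so both assumptions hold. Since $h\ge w$ and $h(0)=0$, we have $x^*=0$.

Suppose that $u_k,w_k\ge0$. Then $v_k=(u',w')$ has $u'=(1-\alpha_k)u_k$ and $w'\ge\alpha_k$, and $w'\le h(v_k)\le d_ww'$. Hence $w_{k+1}\ge0$ and

$$u_{k+1}\ge(1-\alpha_k)u_k+\alpha_k|d_u|/5.$$

If $k\in I_{K_s}$ and $u_k\le\sqrt{a_s}$, then $l_{a_s}(v_k)>0$, so $|d_u|\ge2^{-s}\sqrt{a_s}$. Thus either $u_k>\sqrt{a_s}$ somewhere in the window, or $u_k$ is at least a constant times $2^{-s}\sqrt{a_s}$ just after it. In both cases $u_k^2\ge c_04^{-s}\alpha_k$ for some $k\ge K_s$, where $c_0>0$ depends only on the stepsizes. Choose $K_s\to\infty$ so that $\omega_k\le c_04^{-s}$ for all $k\ge K_s$. ■

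**Proposition 6.2:** Theorem 4.6 is false without Assumption 2.3.

*Proof:* Take $a_s=4^{-s}$, $h_1=\sup_{s\ge1}l_{a_s}$ and $h_2=\sum_{s\ge1}2^{-s}(l_{a_s})_+$. Both define the same feasible set, $x^*=0$, and $h_1$ gives Assumption 2.2 with $c=1$. As before, the iterates keep $u_k,w_k\ge0$. There $h_1=w$ and $\partial h_1=\{(0,1)\}$, so a step on $h_1$ does not change $u'$.

For a step on $h_2$, let $s_0$ be the least $s$ with $l_{a_s}(v_k)\ge0$. Then $l_{a_s}(v_k)\ge w'/2$ for $s>s_0$, and

$$h_2(v_k)\ge2^{-s_0}\alpha_k/2,\qquad|d_u|\ge4^{-s_0}/4,\qquad\|d\|^2\le8\cdot4^{-s_0}.$$

If $u_k\le\sqrt{\alpha_k}/2$, then $2^{-s_0}\ge\sqrt{\alpha_k}/4$. Consequently,

$$\mathbb Eu_{k+1}\ge(1-\alpha_k)\mathbb Eu_k+\frac{\alpha_k^{3/2}}{512}\,\mathbb P(u_k\le\sqrt{\alpha_k}/2).$$

Here $\sigma_*=0$, so (8) would give $\mathbb Eu_k^2=o(\alpha_k)$, and the probability above would tend to one. Iterating over a window would then bound $\mathbb Eu_k/\sqrt{\alpha_k}$ away from zero at its end, a contradiction. ■

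## VII. Conclusions

Under Assumptions 2.1–2.5, nonsmoothness and constraint sampling cannot by themselves sustain a mean squared error of the order of the stepsize on a fixed problem in $\mathbb R^n$. This gives a theoretical basis for the advantage of variance reduction observed in [1]. The result is asymptotic, and Proposition 6.1 shows that a quantitative rate requires more structure. We do not know whether the finite curvature condition can be removed from Theorem 5.3.
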